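# Simultaneous Third-Order Tensor Diagonalization Has a Separating Fixed Point at Nearly Linear Sample Size, Where JADE Can Have None

Claude

*Autonomous unpublished manuscript*

**Abstract**—Simultaneous third-order tensor diagonalization (STOTD) and JADE use Jacobi steps of the same form and perform almost identically on a few sources. We show that they differ sharply when the number of sources $J$ is large. We consider noise-free real mixtures of independent sources that are odd Lipschitz functions of Gaussian variables, with kurtoses bounded away from zero. Once the sample size $T$ exceeds $J$ by a polylogarithmic factor, the STOTD iteration has, with high probability, a locally attracting fixed point that recovers every sample of every source. This point is the unique maximizer of the contrast among solutions whose outputs are bounded by $\log T$, up to order and sign. Each interference coefficient obeys the classical central limit theorem. In contrast, if the kurtoses are negative and $T$ lies between $J$ and $J^2$, with polylogarithmic margins, then JADE with the full set of cumulant matrices has no fixed point that recovers even two source signals in mean fourth power. Convergence from an arbitrary starting point is not claimed.

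**Index Terms**—High-dimensional statistics, higher order statistics, independent component analysis, Jacobi iteration, multilinear algebra.

## I. INTRODUCTION

Consider $T$ snapshots of the *independent component analysis* (ICA) model

$$O_t=MX_t,\qquad 1\le t\le T, \tag{1}$$

where $M\in\mathbb R^{J\times J}$ is invertible and $X_t$ has independent components with mean zero and variance one. Collect the source vectors in $X\in\mathbb R^{J\times T}$ and put

$$R=XX^\top/T,\qquad Z=R^{-1/2}X .$$

Prewhitening the observations produces $Z$ up to an orthogonal factor. Whatever $M$ is, the outputs of a prewhitening-based method therefore have the form

$$Y=QZ=WX,\qquad W=QR^{-1/2}, \tag{2}$$

with $Q$ orthogonal. The off-diagonal entries $w_{ij}$ measure the remaining interference. We identify solutions that differ only in the order and signs of the outputs.

Let $c_{ijkl}$ be the fourth-order sample cumulants of the outputs, computed with the known zero mean. The STOTD method of De Lathauwer, De Moor and Vandewalle [1] diagonalizes the third-order slices of this tensor. JADE [2], [3] diagonalizes its matrix slices. The respective contrasts are

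$$f_3(Q)=\sum_{i,l}c_{iiil}^2,\qquad f_2(Q)=\sum_{i,k,l}c_{iikl}^2 . \tag{3}$$

Throughout, JADE means the version with all cumulant matrices, without reduction to $J$ eigenmatrices.

Along a Givens rotation through an angle $\alpha$, both contrasts are quadratic forms in $(\cos2\alpha,\sin2\alpha)$ [1], [2]. Their Jacobi steps are thus simpler than those of Comon's method [4]. A *fixed point* is a matrix $Q$ at which no Givens rotation increases the contrast. Since a sinusoid has only global maxima, every local maximizer is a fixed point.

The simulations in [1] showed almost no difference between the two methods for two sources, and a small advantage for STOTD in harder problems with three. We prove that for many sources the advantage in sample size can be almost a factor $J$. Section II treats STOTD, and Section III treats JADE. The proofs are in Appendix A.

The closest earlier work is that of Auddy and Yuan [5]. Under moment conditions much weaker than our assumptions, they showed that the optimal sample size for ICA is essentially linear in $J$. They attained it with a specially designed estimator, and showed that the usual sample-kurtosis approaches are suboptimal. Their normal limits concern an estimator that uses at least of order $J^2$ samples. For fixed $J$, the limit law of JADE is given in [6]. Here, a normal limit is obtained at nearly linear sample size for a local maximizer of the plain sample contrast $f_3$, without sample splitting.

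Our induction along an auxiliary iteration is in the spirit of [7], with sign symmetry and Gaussian concentration in place of leave-one-out sequences. The Gram matrix estimate used for JADE is of a kind known for polynomial kernels [8].

## II. THIRD-ORDER SLICES WITH MANY SOURCES

We make the following assumption, with a fixed constant $K\ge1$.

*Assumption A:* The sources are $x_{jt}=s_j(\omega_{jt})$, where the $\omega_{jt}$ are independent standard Gaussian variables and each $s_j$ is odd and $K$-Lipschitz. They have unit variance, and their kurtoses $\kappa_j=\mathbb E x_{jt}^4-3$ satisfy $|\kappa_j|\ge1/K$.

The sources may have different laws and kurtoses of both signs. Examples are uniform sources and binary sources with Gaussian dither. Discrete, skewed and heavier-than-Gaussian-tailed laws are not covered.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\|\cdot\|_\infty$ for the largest absolute entry. Brackets $\langle\cdot\rangle$ denote an average over $t$. Put

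$$\ell=\log T,\qquad \varepsilon=\sqrt{J/T},\qquad 
\mathcal Q=\{Q\text{ orthogonal}:\ \|QZ\|_\infty\le\ell\}. \tag{4}$$

Membership of $\mathcal Q$ can be checked from the outputs. It excludes the well-known overlearning effect [9]: an output aimed at a single snapshot has sample kurtosis of order $J^2/T$ when $T\ll J^2$. The restriction does not by itself separate the sources. Indeed, any fixed orthogonal matrix belongs to $\mathcal Q$ with high probability, as shown in the proof of Theorem 3.

In all three theorems, $C$ and $C_0\ge2C+2$ are absolute constants, $J\ge2$, and $T\ge T_0(K)$.

**Theorem 1 (Separation):** Suppose that Assumption A holds and $T\ge J\ell^{C_0}$. With probability at least $1-T^{-10}$, the following statements hold.

1) The contrast $f_3$ has a unique maximizer $\hat Q$ over $\mathcal Q$.

2) The matrix $\hat Q$ is an interior point of $\mathcal Q$. It is a local maximizer of $f_3$ on the whole orthogonal group, with negative definite Hessian. The cyclic STOTD iteration converges to it at least linearly from all sufficiently close starting points.

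3) For a suitable order and choice of signs, the corresponding $W$ and $Y$ satisfy

$$\|W-I\|_2\le\ell^{C}\varepsilon,\qquad \|Y-X\|_\infty\le\ell^{C}\varepsilon. \tag{5}$$

*Proof:* See Appendix A. ∎

To describe the individual errors, define

$$e_{jt}=x_{jt}^3-(\kappa_j+3)x_{jt},\qquad \tau_j=\mathbb E e_{jt}^2=\mathbb E x_{jt}^6-(\mathbb E x_{jt}^4)^2 .$$

**Theorem 2 (Accuracy):** Under the hypotheses of Theorem 1, with probability at least $1-T^{-10}$, the solution $\hat Q$ satisfies

$$\max_{i\ne j}\left|w_{ij}-\frac{\langle\kappa_ie_{it}x_{jt}-\kappa_je_{jt}x_{it}-\kappa_j^2x_{it}x_{jt}\rangle}{\kappa_i^2+\kappa_j^2}\right|\le\ell^{C}\frac{\sqrt J}{T}. \tag{6}$$

Consequently, as $T\to\infty$, the law of $\sqrt{T/v_{ij}}\,w_{ij}$ tends to the standard normal law, uniformly over $J\le T\ell^{-C_0}$ and $i\ne j$, where

$$v_{ij}=\frac{\kappa_i^2\tau_i+\kappa_j^2\tau_j+\kappa_j^4}{(\kappa_i^2+\kappa_j^2)^2}. \tag{7}$$

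*Proof:* See Appendix A. ∎

The variance (7) is that of JADE in fixed dimension [6]. For uniform sources it equals $13/28$. To first order, each pair of sources is therefore separated as accurately as if the other $J-2$ were absent. The condition on $T$ is optimal up to logarithms, since $M$ is not determined by fewer than $J$ snapshots.

*Remark 1:* The theorems concern the solution defined by the contrast, and give no method for finding it from a cold start. For $T\ll J^2$, the low-degree lower bound of [5] is evidence that no polynomial-time method can do so in general.

## III. COMPARISON WITH MATRIX SLICES

### A. Basic Idea

For two real sources, the contrasts are equivalent. Put $a=c_{1111}^2+c_{2222}^2$, $b=c_{1112}^2+c_{1222}^2$ and $c=c_{1122}^2$. Then

$$f_2=a+2b+2c=\tfrac23f_3+\tfrac13(a+4b+6c),$$

and the last bracket is the squared norm of the cumulant tensor, which is rotation invariant.

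For large $J$, the number of free indices in (3) becomes decisive. Every squared sample cumulant contains a sampling variance of order $1/T$. For each output, $f_3$ adds $J$ such terms, whereas $f_2$ adds $J^2$. These variances depend on $Q$. In $f_2$ their sum grows with the kurtosis of the output, and it dominates the contrast when $T\ll J^2$. For sources with negative kurtosis, it rewards mixing.

### B. Properties of the JADE Contrast

Put $\eta=\sqrt{J/T}+\sqrt T/J$.

**Theorem 3 (Failure of JADE):** Suppose that Assumption A holds and

$$J\ell^{C_0}\le T\le J^2\ell^{-C_0}.$$

There is a constant $c_K>0$ such that the following hold with probability at least $1-T^{-10}$.

1) For every orthogonal $Q$ and every $i$,

$$\left|\frac{T}{J^2}\sum_{k,l}c_{iikl}^2-\big(\langle y_{it}^4\rangle-1\big)\right|\le\ell^C\eta\,\langle y_{it}^4\rangle. \tag{8}$$

2) At every fixed point of JADE, inside or outside $\mathcal Q$, at most one output $i$ satisfies $\langle(y_{it}\pm x_{jt})^4\rangle\le c_K$ for some sign and some source with $\kappa_j<0$.

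3) If all kurtoses are negative, every maximizer of $f_2$ over $\mathcal Q$ satisfies

$$\frac1J\sum_{i,j}w_{ij}^4\le\ell^C\eta. \tag{9}$$

*Proof:* See Appendix A. ∎

The left side of (9) equals one for perfect separation, while the right side is at most $2/\ell$. Thus, for negative kurtoses, on the same data and over the same set $\mathcal Q$, STOTD recovers all sources and JADE recovers at most a vanishing fraction. For positive kurtoses, (8) still holds, but we claim no failure of JADE.

## IV. CONCLUSION

For the real symmetric sources of Assumption A, STOTD has a separating and locally attracting fixed point at nearly linear sample size, with the classical asymptotic accuracy. When the kurtoses are negative, JADE with all cumulant matrices has no fixed point that recovers the source signals in mean fourth power, from nearly linear up to nearly quadratic sample size. The third-order Jacobi step of [1] therefore brings a substantial statistical gain. Global convergence of the iteration is not settled here, and complex, skewed and discrete sources are not treated.

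## APPENDIX A
## PROOFS

*Conventions:* We write $a\prec b$ if $a\le\ell^{C'}b$ for an absolute constant $C'$ and all $T\ge T_0(K)$. The notation $O_\prec$ has the corresponding meaning. Constants $C_K,c_K>0$ depend only on $K$. The exponent $C_0$ is chosen last. The symbol $\circ$ denotes entrywise products and powers, and scalar functions act entrywise. Put $\Delta=\operatorname{diag}(\kappa_j)$, and let $\mathbf e_i$ be the canonical unit vectors.

An event is *rare* if its probability is at most $e^{-c_K\ell^2}$. A union of polynomially many rare events is rare. We regard all quantities as functions of $\omega\in\mathbb R^{J\times T}$ and work on a set $\Omega$, from which rare events are removed as we proceed. The number $\operatorname{Lip}F$ is the Lipschitz constant of $F$ over all pairs of points of $\Omega$, in Frobenius norms.

A *sign change* is a map $\omega\mapsto D\omega D'$, where $D,D'$ are diagonal sign matrices. A function $F$ is

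- of *type I* if it is $J\times J$ and $F(D\omega D')=DF(\omega)D$;
- of *type II* if it is $J\times T$ and $F(D\omega D')=DF(\omega)D'$.

Thus $R$ is of type I, and $X,Z$ are of type II. The events removed in the proofs of Theorems 1 and 2 are invariant under sign changes, so $\Omega$ remains invariant.

We use two standard facts. A Lipschitz map between subsets of Euclidean spaces extends to the whole space with the same constant (Kirszbraun's theorem). An $L$-Lipschitz real function of $\omega$ differs from its mean by more than $sL$ with probability at most $2e^{-s^2/2}$. In particular, $u^\top X_t$ is sub-Gaussian, uniformly over unit vectors $u$. For nets and Bernstein's inequality, see [10].

**Lemma 1:** Let $\Omega$ be invariant and $\operatorname{Lip}F\le L$.

a) If $F$ is scalar and odd under some sign change, then $\mathbb P(\omega\in\Omega,\ |F|>sL)\le2e^{-s^2/2}$.

b) If $F$ is of type I, then, outside a rare event, its off-diagonal part $F^{\rm off}$ satisfies $\|F^{\rm off}\|_\infty\prec L$ and $\|F^{\rm off}\|_2\prec L\sqrt J$.

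c) If $F$ is of type II and $\|F\|_\infty\le b$ on $\Omega$, then $\|F\|_2\prec b\sqrt T+L\sqrt J$ outside a rare event.

*Proof:* Extend $F$ to the whole space. In case c), clip the entries of the extension to $[-b,b]$. Then average over the relevant sign changes so that the stated symmetry holds everywhere. These operations preserve the values on $\Omega$ and the Lipschitz bound.

In a), the mean is now zero. In b), the mean of $F^{\rm off}$ is zero. Apply concentration to its entries and to $u^\top F^{\rm off}v$, with $u,v$ in a $1/4$-net of the unit sphere of size at most $9^J$.

In c), symmetry makes $\mathbb E FF^\top$ diagonal. Hence $\mathbb E\|u^\top F\|^2\le b^2T$ for unit $u$. Apply concentration to $\|u^\top F\|$ on the same net. ∎

**Lemma 2:** Let $\theta:\mathbb R^2\to\mathbb R$ satisfy $\theta(-a,-b)=-\theta(a,b)$, and suppose that $\theta$ and its derivatives of order at most two are $O_\prec(1)$. For $V\in\{X,Z\}$ put

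$$F_V(u,v)=\langle\theta(u^\top V_t,v^\top V_t)V_t\rangle,\qquad F=\mathbb EF_X.$$

Outside a rare event,

$$\|R-I\|_2\prec\varepsilon,\qquad\|X\|_\infty\le\ell/2, \tag{10}$$

and, uniformly for $\|u\|,\|v\|\le\ell$, the functions and their Jacobians satisfy

$$\|F_V-F\|+\|\partial F_V-\partial F\|_2\prec\varepsilon. \tag{11}$$

*Proof:* The bound on $\|X\|_\infty$ is a union bound. Fix $u,v$ and unit vectors $a,a'$. The summands of $a^\top Ra'$, $a^\top F_X$ and $a^\top(\partial F_X)a'$ are independent, with subexponential norms $O_\prec(1)$. By Bernstein's inequality, the averages deviate from their means by $O_\prec(\varepsilon)$, except with probability $e^{-J\ell^2}$.

Take $1/4$-nets for $a,a'$, and $T^{-3}$-nets of the ball of radius $2\ell$ for $u,v$. Their total size is $e^{O(J\ell)}$. Since $\|X_t\|\le\ell\sqrt J$, the error between net points is $O_\prec(T^{-3}J^{3/2})$. This proves (10), and (11) for $V=X$.

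For $V=Z$, use

$$F_Z(u,v)=R^{-1/2}F_X(R^{-1/2}u,R^{-1/2}v)$$

and the fact that $F$ and its first two derivatives are $O_\prec(1)$. ∎

On the event (10), we have $\|X\|_2\le2\sqrt T$, and the spectrum of $R$ lies in $[1/2,2]$. Therefore

$$\operatorname{Lip}R+\operatorname{Lip}R^{-1/2}\le C_KT^{-1/2},\qquad \operatorname{Lip}X+\operatorname{Lip}Z\le C_K. \tag{12}$$

Also, $\|Z\|_2=\sqrt T$.

### Proof of Theorem 1

*Step 1: Truncation.* Let $\psi(y)=y^3-3y$. Since the outputs are white, $c_{iiil}=\langle\psi(y_{it})y_{lt}\rangle$. Thus

$$f_3(Q)=\|\psi(QZ)Z^\top/T\|^2 .$$

Fix a smooth, odd, compactly supported function $\rho_0$ that equals the identity on $[-1,1]$. Put $\rho(y)=\ell^2\rho_0(y/\ell^2)$ and $\chi(y)=\psi(\rho(y))$, and define

$$m(q)=\langle\chi(q^\top Z_t)Z_t\rangle,\qquad 
g(q)=\langle\chi'(q^\top Z_t)\,\rho(m(q)^\top Z_t)\,Z_t\rangle .$$

If $Q\in\mathcal Q$ has rows $q_i^\top$, then $f_3(Q)=\sum_i\|m(q_i)\|^2$.

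Independence of the sources gives

$$\mathbb E\,\psi(u^\top X_t)X_t=\Delta u^{\circ3}+3(\|u\|^2-1)u. \tag{13}$$

At a unit vector $q$, the Jacobian of (13) is $3\operatorname{diag}(\kappa_jq_j^2)+6qq^\top$. The population counterparts of $m$ and $g$ on the sphere are therefore

$$m_0(q)=\Delta q^{\circ3},\qquad g_0(q)=3\Delta^2q^{\circ5}+6\Big(\sum_j\kappa_jq_j^4\Big)q .$$

Apply Lemma 2 to $\theta(a,b)=\chi(a)$ and to $\theta(a,b)=\chi'(a)\rho(b)$. For $\|u\|,\|v\|\le C_K$, sub-Gaussian tails show that truncation changes $F$ and $\partial F$ by less than $1/T$. By the chain rule, as functions of $q$ on the sphere,

$$m-m_0\text{ and }g-g_0\text{ have size and Lipschitz constant }O_\prec(\varepsilon). \tag{14}$$

Let $H,G,G_0$ have rows $m(q_i)^\top$, $g(q_i)^\top$, $g_0(q_i)^\top$, and put $E=G-G_0$. With $Y=QZ$,

$$H=\chi(Y)Z^\top/T,\qquad \Theta=\chi'(Y)\circ\rho(HZ),\qquad G=\Theta Z^\top/T. \tag{15}$$

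For skew-symmetric $A$, define

$$\Phi(A)=A+\mathcal D^{-1}(GQ^\top-QG^\top),\qquad Q=e^A,$$

where $\mathcal DA=3(\Delta^2A+A\Delta^2)$. Then $\Phi(A)=A$ exactly when $GQ^\top$ is symmetric.

*Step 2: Two deterministic estimates.* First fix $\omega\in\Omega$, and let $\|A\|_2,\|A'\|_2\le\delta\le1/10$. We claim that

$$\|\Phi(A)-\Phi(A')\|\prec\big(\delta+\varepsilon+\|E(e^A)\|_2\big)\|A-A'\|. \tag{16}$$

On this ball, $Q-I-A$ has spectral norm and Lipschitz constant $O(\delta)$. The same holds for $Q^{\circ5}-I$. Its norm is bounded using row and column sums. For its Lipschitz constant, note that the off-diagonal entries of $Q$ are $O(\delta)$, while $q_{ii}-1=(Q-I-A)_{ii}$.

The second term of $g_0$ contributes only a diagonal matrix to $G_0Q^\top$. Hence

$$G_0Q^\top-QG_0^\top+\mathcal DA$$

is $C_K\delta$-Lipschitz in $A$. Finally,

$$EQ^\top-E'Q'^\top=E(Q-Q')^\top+(E-E')Q'^\top,$$

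and (14), applied row by row, gives $\|E-E'\|\prec\varepsilon\|Q-Q'\|$. This proves (16).

Next compare two pairs $(\omega,Q)$ and $(\omega',Q')$. Put

$$d=\|\omega-\omega'\|+\sqrt T\|Q-Q'\|,\qquad
\beta_1=\frac{\|\chi(Y)\|_2}{\sqrt T},\qquad\beta_2=\frac{\|\Theta\|_2}{\sqrt T},$$

where $\beta_1,\beta_2$ are evaluated at the first pair. Apply the identity $UV-U'V'=U(V-V')+(U-U')V'$ to (15). Using (12) and $\|H\|_2\le\beta_1$, we obtain successively

$$\begin{aligned}
\|\chi(Y)-\chi(Y')\|&\prec d,\\
\sqrt T\|H-H'\|+\|\Theta-\Theta'\|&\prec(1+\beta_1)d,\\
\sqrt T\|G-G'\|&\prec(1+\beta_1+\beta_2)d.
\end{aligned} \tag{17}$$

*Step 3: Construction of the solution.* We have no sufficient uniform bounds on $\|E\|_2,\beta_1,\beta_2$. We control them along the sequence

$$A_0=0,\qquad A_{k+1}=\Phi(A_k).$$

Every $A_k$ is of type I. At $Q=e^{A_k}$, the matrices $H,G,E$ are of type I, and $\chi(Y),\Theta$ are of type II.

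Suppose that $\operatorname{Lip}A_k\le\lambda T^{-1/2}$, where $1\le\lambda\le\varepsilon^{-1/2}$. After removing rare events, we obtain the following bounds. Their exponents depend on neither $k$ nor $\lambda$.

- Lemma 1b gives $\|A_k\|_2\prec\lambda\varepsilon$.
- By (17), $\operatorname{Lip}\chi(Y)\prec\lambda$. Its entries are $O_\prec(1)$, so Lemma 1c gives $\beta_1\prec1+\lambda\varepsilon\prec1$.
- Now (17) gives $\operatorname{Lip}\Theta\prec\lambda$, and likewise $\beta_2\prec1$.
- Hence $\operatorname{Lip}E\prec\lambda T^{-1/2}$. The diagonal of $E$ is $O_\prec(\varepsilon)$ by (14), so Lemma 1b gives $\|E\|_2\prec\lambda\varepsilon$.

The factor in (16) is thus $O_\prec(\sqrt\varepsilon)$, which is at most $1/2$ when $C_0$ is large. Split a difference of $A_{k+1}$ as

$$\Phi_\omega(A)-\Phi_{\omega'}(A')=
[\Phi_\omega(A)-\Phi_\omega(A')]+[\Phi_\omega(A')-\Phi_{\omega'}(A')], \tag{18}$$

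where $A=A_k(\omega)$ and $A'=A_k(\omega')$. Bound the first bracket by (16). Bound the second by (17), with $\beta_1,\beta_2$ evaluated at $(\omega',e^{A'})$. This yields

$$\operatorname{Lip}A_{k+1}\le(\lambda/2+\ell^{C_1})T^{-1/2}$$

for an absolute constant $C_1$. The induction closes with $\lambda=2\ell^{C_1}$, which is admissible for large $C_0$.

Run it up to $k=\lceil\ell^2\rceil$. By (16),

$$\|A_{k+1}-A_k\|\le2^{-k}\|A_1\|\le T^{-2}/2 .$$

By (14) and (17), the bounds on $\|A\|_2,\|E\|_2,\beta_1,\beta_2$ persist on the Frobenius ball of radius $T^{-2}$ about $A_k$. Hence $\Phi$ is a $1/2$-contraction of this ball into itself. Its unique fixed point $\hat A$ there is of type I. Applying (18) to $\hat A$ gives

$$\operatorname{Lip}\hat A\prec T^{-1/2},\qquad\|\hat A\|_2\prec\varepsilon .$$

From now on, all matrices are evaluated at $\hat Q=e^{\hat A}$.

*Step 4: The truncation is inactive.* Call a type I function $B$ *small* if

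$$\operatorname{Lip}B\prec T^{-1/2},\qquad\|B\|_2\prec\varepsilon .$$

By Lemma 1b, the second condition follows from the first when the diagonal of $B$ is $O_\prec(\varepsilon)$. Small functions are closed under sums, products, transposition and multiplication by $\Delta$. In particular, the following are small:

$$R-I,\quad R^{-1/2}-I,\quad\hat Q-I,\quad W-I,\quad H-\Delta .$$

For small $B$, each entry $(BX)_{it}$ has Lipschitz constant $O_\prec(T^{-1/2}\sqrt J+\varepsilon)$. It is also odd under a sign change of snapshot $t$. By the product rule and Lemma 1a,

$$\operatorname{Lip}(BX)\prec1,\qquad\|BX\|_\infty\prec\varepsilon. \tag{19}$$

Taking $B=W-I$ proves (5) and shows that $\|Y\|_\infty<\ell$. Thus $\hat Q$ is interior to $\mathcal Q$. Taking $B=HR^{-1/2}-\Delta$ gives $\|HZ\|_\infty\le C_K\ell<\ell^2$. Both truncations are therefore inactive at $\hat Q$.

*Step 5: Optimality.* The matrix $S=G\hat Q^\top$ is symmetric and of type I, with $\operatorname{Lip}S\prec T^{-1/2}$. Hence $\|S^{\rm off}\|_2\prec\varepsilon$. Define

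$$L=\hat Q^\top S^{\rm off}\hat Q,\qquad 
\Lambda=L+\sum_i\|m(\hat q_i)\|^2\hat q_i\hat q_i^\top .$$

Then $\|\Lambda-\Delta^2\|_2\prec\varepsilon$ and $\operatorname{tr}\Lambda=f_3(\hat Q)$. We claim that every unit vector $u$ satisfies

$$p(u):=\|m(u)\|^2-u^\top\Lambda u\le-c_K\min_{i,\pm}\|u\pm\hat q_i\|^2. \tag{20}$$

Fix a sufficiently small $r=r(K)>0$. For large $T$, all terms $O_\prec(\varepsilon)$ below are much smaller than $r^2/K^2$.

First let $q=\hat q_i$ and $u=q+h$, with $\|h\|\le r$. Then $q^\top h=-\|h\|^2/2$ and $|h_i|\le r\|h\|$. With $v=m(q)$,

$$\|m(u)\|^2-\|m(q)\|^2=2v^\top(m(u)-m(q))+\|m(u)-m(q)\|^2. \tag{21}$$

By (14), the last term is at most $C_Kr^2\|h\|^2$.

By Step 4, $\rho(v^\top Z_t)=v^\top Z_t$ for all $t$. The gradient of $z\mapsto v^\top m(z)$ is therefore $F_Z(z,v)$ with $\theta(a,b)=\chi'(a)\rho(b)$. At $q$ it equals

$$g(q)=\gamma q+Lq,\qquad\gamma=3\kappa_i^2+6\kappa_i+O_\prec(\varepsilon).$$

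By (11), the Hessian on the segment from $q$ to $u$ is within $C_Kr$ of

$$6\kappa_i\,\mathbb E\,x_{it}^2X_tX_t^\top=6\kappa_i\big(I+(\kappa_i+2)\mathbf e_i\mathbf e_i^\top\big).$$

Taylor's formula now bounds (21) by

$$2h^\top Lq-(3\kappa_i^2-C_Kr)\|h\|^2 .$$

On the other hand, $p(q)=0$, the matrix $\Lambda$ is positive definite, and

$$u^\top\Lambda u-q^\top\Lambda q=2h^\top Lq-\|m(q)\|^2\|h\|^2+h^\top\Lambda h .$$

Consequently $p(u)\le-\kappa_i^2\|h\|^2$. Since $p$ is even, this proves (20) within distance $r$ of every $\pm\hat q_i$.

Any other unit vector is at distance at least $r/2$ from every $\pm\mathbf e_i$, so $\sum_ju_j^6\le1-r^2/8$. By (14),

$$p(u)=\sum_j\kappa_j^2(u_j^6-u_j^2)+O_\prec(\varepsilon)\le-\frac{r^2}{16K^2}.$$

This completes the proof of (20).

Summing (20) over the rows of any $Q\in\mathcal Q$ gives

$$f_3(Q)-f_3(\hat Q)\le-c_K\sum_j\min_{i,\pm}\|q_j\pm\hat q_i\|^2 .$$

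This proves uniqueness. Since $\hat Q$ is interior, it also proves that the Hessian is negative definite.

Near $\hat Q$, each optimal Givens angle is then a smooth function of $Q$ that vanishes at $\hat Q$. The derivative of a cyclic sweep at $\hat Q$ is the Gauss–Seidel iteration matrix of the definite Hessian, so its spectral radius is less than one. Local linear convergence follows. ∎

### Proof of Theorem 2

For type I functions, write $F\equiv F'$ if

$$\operatorname{Lip}(F-F')^{\rm off}\prec\varepsilon T^{-1/2}.$$

By Lemma 1b, the off-diagonal entries of $F-F'$ are then $O_\prec(\sqrt J/T)$. A product of two small functions is $\equiv0$.

We need one further rule. Let $B$ be small. Let $P$ be a $J\times T$ function that is invariant under sign changes, with $\operatorname{Lip}P\prec1$ and $\|P-\psi'(X)\|_\infty\prec\varepsilon$. Then

$$\Pi(P,B):=\frac1T[P\circ(BX)]X^\top\quad\text{is small, and}\quad\Pi(P,B)\equiv0. \tag{22}$$

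To prove this, put $N=P\circ(BX)$. By (19) and Lemma 1c, $\|N\|_2\prec\varepsilon\sqrt T$, so $\|\Pi\|_2\prec\varepsilon$. For two points of $\Omega$,

$$\begin{aligned}
T(\Pi-\Pi')={}&[P\circ((B-B')X)]X^\top+[P\circ(B'(X-X'))]X^\top\\
&+[(P-P')\circ(B'X')]X^\top+N'(X-X')^\top .
\end{aligned}$$

Each of the last three terms has norm $O_\prec(\varepsilon\sqrt T)\|\omega-\omega'\|$. Row $i$ of the first term, divided by $T$, is row $i$ of $B-B'$ multiplied by

$$\langle p_{it}X_tX_t^\top\rangle=3(\kappa_i+2)\mathbf e_i\mathbf e_i^\top+O_\prec(\varepsilon).$$

This estimate holds in spectral norm, by (11), (13) and the assumption on $P$. Its leading term affects only the diagonal of $\Pi-\Pi'$. This proves (22).

Now put

$$B=W-I,\qquad\Xi=\psi(X)X^\top/T,\qquad\Gamma=\psi(Y)Y^\top/T=H\hat Q^\top .$$

The matrix $\Gamma-\Delta$ is small. So is $\Xi-\Delta$: Lemma 1c gives $\|\psi(X)\|_2\prec\sqrt T$, hence the Lipschitz bound, and Lemma 2 controls the diagonal.

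We have $\psi(Y)-\psi(X)=P\circ(BX)$ with $p_{it}=y_{it}^2+y_{it}x_{it}+x_{it}^2-3$. By (22),

$$\Gamma=(\Xi+\Pi(P,B))(I+B^\top)\equiv\Xi+\Delta B^\top. \tag{23}$$

Next, $HZ=\Delta Y+(\Gamma-\Delta)WX$ and $y\psi'(y)=3\psi(y)+6y$. Hence

$$S=3\Delta\Gamma+6\Delta+\Pi\big(\psi'(Y),(\Gamma-\Delta)W\big)W^\top\equiv3\Delta\Gamma. \tag{24}$$

Finally, $WRW^\top=I$ gives $B+B^\top+R\equiv0$. Since $S$ is symmetric, (23) and (24) show that, for $i\ne j$,

$$\kappa_i(\xi_{ij}+\kappa_ib_{ji})=\kappa_j(\xi_{ji}+\kappa_jb_{ij}),\qquad b_{ij}+b_{ji}+r_{ij}=0,$$

up to errors $O_\prec(\sqrt J/T)$. Solve for $b_{ij}=w_{ij}$ and substitute $\xi_{ij}=\langle e_{it}x_{jt}\rangle+\kappa_ir_{ij}$. This gives (6).

Because $\mathbb E e_{jt}x_{jt}=0$, the three terms in the numerator of (6) are uncorrelated. The normalized summands are independent over $t$, with mean zero, variance $v_{ij}\ge c_K$ and third absolute moment at most $C_K$. The remainder in (6), multiplied by $\sqrt T$, is at most $1/\ell$. The Berry–Esseen theorem completes the proof. ∎

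### Proof of Theorem 3

*Step 1: A Gram matrix.* Let $V_t=X_tX_t^\top-I$, and let $\mathcal K$ be the $T\times T$ Gram matrix of these matrices. We show that, outside a rare event,

$$\|\mathcal K-J^2I\|_2\prec J\sqrt T. \tag{25}$$

Bernstein's inequality gives $\|X_t\|^2=J+O_\prec(\sqrt J)$ and $|X_s^\top X_t|\prec\sqrt J$ for $s\ne t$. Since

$$\mathcal K_{st}=(X_s^\top X_t)^2-\|X_s\|^2-\|X_t\|^2+J,$$

the diagonal entries are $J^2+O_\prec(J^{3/2})$, and the other entries are $O_\prec(J)$. By independence and bounded fourth moments, $\mathbb E(\operatorname{tr}UV_t)^2\le C_K\|U\|^2$ for symmetric $U$.

Fix disjoint index sets $\mathcal I,\mathcal I'$ and condition on the snapshots in $\mathcal I'$. The vectors $a_t=(\mathcal K_{st})_{s\in\mathcal I'}$, $t\in\mathcal I$, are independent, and

$$\|\mathbb E a_ta_t^\top\|_2\le C_K\|\mathcal K_{\mathcal I'\mathcal I'}\|_2 .$$

Outside a rare event, $\|a_t\|^2\prec TJ^2$. Replace $a_t$ by zero when this bound fails.

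We use the following consequence of the matrix Chernoff inequality [11]. Consider independent positive semidefinite matrices of order at most $T$, each of norm at most $b$, whose sum has an expectation of norm at most $\mu$. The norm of the sum exceeds $e^2\mu+b\ell^2$ with probability at most $Te^{-\ell^2}$. It follows that

$$\|\mathcal K_{\mathcal I\mathcal I'}\|_2\prec\sqrt T\big(\|\mathcal K\|_2^{1/2}+J\big).$$

Bisect $\{1,\dots,T\}$ recursively, and apply this bound to the fewer than $T$ pairs of sibling sets. The matrix $\mathcal K^{\rm off}$ is a sum of $O(\ell)$ block diagonal matrices built from these pairs. It therefore obeys the same bound. Since $\|\mathcal K\|_2\le2J^2+\|\mathcal K^{\rm off}\|_2$, we obtain

$$\|\mathcal K^{\rm off}\|_2\prec T+J\sqrt T .$$

As $J\le T\le J^2$, this proves (25).

*Step 2: Statement 1).* Put $a_t=y_{it}^2-1$ and $\mu_i=\langle y_{it}^4\rangle\ge1$. Whitening gives $\sum_ta_t=0$ and $\sum_ta_t^2=T(\mu_i-1)$. The matrix slice is

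$$(c_{iikl})_{k,l}=W\langle a_tV_t\rangle W^\top-2\mathbf e_i\mathbf e_i^\top .$$

For every orthogonal $Q$, the singular values of $W$ are $1+O_\prec(\varepsilon)$. By (25), the norm of the slice is

$$\frac{J}{\sqrt T}\Big[(1+O_\prec(\eta))\sqrt{\mu_i-1}+O(\sqrt T/J)\Big].$$

Squaring gives (8).

*Step 3: Statement 2).* Suppose that two outputs satisfy the stated bound, for sources $j$ and $k$ with negative kurtosis. For small $c_K$ we have $j\ne k$, because the outputs are uncorrelated.

By Lemma 2, the sample fourth moments of $x_j$, $x_k$ and $(x_j\pm x_k)/\sqrt2$ are within $o(1)$ of their expectations, uniformly in $j,k$. By the triangle inequality for the fourth-power norm, the fourth moments of the two outputs sum to

$$6+\kappa_j+\kappa_k+O(C_Kc_K^{1/4})+o(1).$$

After a Givens rotation through $\pi/4$, they sum to

$$6+\tfrac12(\kappa_j+\kappa_k)+O(C_Kc_K^{1/4})+o(1).$$

The leading terms increase by at least $1/K$. The slice norms of all other outputs are unchanged. By (8), the rotation increases $f_2$ when $c_K$ is small and $T$ is large. Hence $Q$ is not a fixed point.

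*Step 4: Statement 3).* For $Q\in\mathcal Q$, (14) gives

$$\mu_i-3=q_i^\top m(q_i)=\sum_j\kappa_jq_{ij}^4+O_\prec(\varepsilon).$$

If all kurtoses are negative, (8) therefore yields, uniformly on $\mathcal Q$,

$$\frac{T}{J^3}f_2(Q)=2-\frac1J\sum_{i,j}|\kappa_j|q_{ij}^4+O_\prec(\eta). \tag{26}$$

For any fixed orthogonal $Q_0$, each entry of $Q_0Z$ is $C_K$-Lipschitz and odd under a sign change of its snapshot. By Lemma 1a, $Q_0\in\mathcal Q$ outside a rare event.

Take for $Q_0$ the orthogonal discrete cosine transform. Its entries are at most $\sqrt{2/J}$ in absolute value, so their fourth powers sum to at most $2$. Comparing a maximizer with $Q_0$ in (26) gives

$$\frac1J\sum_{i,j}q_{ij}^4\prec\eta .$$

Each row of $W$ differs from the corresponding row of $Q$ by $O_\prec(\varepsilon)$, and (9) follows. ∎
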